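# ATTRACTION OF NEWTON METHOD TO CRITICAL LAGRANGE MULTIPLIERS: A SHORT PROOF IN THE FULLY QUADRATIC CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Izmailov and Uskov on local convergence of Newton method to a critical Lagrange multiplier of a fully quadratic equality-constrained problem. The method is started near a critical multiplier, with the primal direction near a unit null vector of the corresponding Hessian of the Lagrangian. Of the three regularity assumptions of the original theorem we keep one, which amounts to nonsingularity of the Newton matrix at this pair. After rescaling the primal iterates, the proof consists of one identity, one induction, and the mean-value theorem. The additional restriction on the starting point in the original theorem is used only to obtain noncriticality of the dual iterates and transversality estimates, in one of which we restore a missing sign.

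**Key words:** quadratic optimization problem, degenerate constraints, critical Lagrange multiplier, Newton method, bordered matrix.

**AMS subject classifications.** 49M05, 49M15.

## 1 Introduction

When the constraints of an optimization problem are degenerate, Newton method for the optimality system typically converges only linearly. The slowdown is tied to critical multipliers [2], which the dual iterates tend to approach; see [4] and the survey [5]. Actual convergence to such multipliers was established for fully quadratic problems by Uskov [9] in the case of one constraint, and by Izmailov and Uskov [6, Theorem 3.1] for any number of equality constraints. The proof in [6] takes ten lemmas, two corollaries, and a proposition. It inverts the Hessian of the Lagrangian, which becomes singular in the limit, and controls the inverse by cofactor expansions and error bounds. We know of no other proof for several constraints. In particular, the theory of 2-regular singular solutions [1, 3] does not apply to that case under the assumptions of [6] (see Section 3).

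The goal of this work is a short, self-contained proof. We multiply the $k$-th primal iterate by $2^k$ and keep the Newton system whole. One of the assumptions in [6] then says that the matrix of this system is nonsingular near the reference point, and an exact identity compares each step with the previous one. This yields all assertions of the theorem, except that its transversality inequality needs a sign factor, without which it is false (Example 2.1). References to [6] are to the preprint of December 28, 2012; we have not compared it with the journal version.

Several ingredients have precedents. Tracking primal directions, the quantity $\delta$ below, and the exact halving along null vectors come from [6]. That a bordered matrix can stay well conditioned while its leading block degenerates is familiar from inverse iteration [7]. Splitting the error into a part that is halved and a part that decays faster goes back at least to [8, 1]. No result of these works is used in our proofs.

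## 2 Preliminaries

Let $A, B_1, \ldots, B_l$ be real symmetric $n\times n$ matrices, and set $B[x,y]=(\langle B_1x,y\rangle,\ldots,\langle B_lx,y\rangle)$. We study the problem

$$\text{minimize}\quad \frac12\langle Ax,x\rangle\quad\text{subject to}\quad \frac12B[x,x]=0. \tag{2.1}$$

Write $\lambda B=\sum_{i=1}^l\lambda_iB_i$ and $H(\lambda)=A+\lambda B$. Let $B[\xi]$ be the $l\times n$ matrix of the mapping $y\mapsto B[\xi,y]$, so that $(B[\xi])^{\mathrm T}\lambda=(\lambda B)\xi$. Norms are Euclidean, $E$ is an identity matrix, and $\mathcal B(z,\rho)$ is the closed ball with center $z$ and radius $\rho$.

The Lagrange system $H(\lambda)x=0$, $\frac12B[x,x]=0$ is solved by $(0,\lambda)$ for every $\lambda\in\mathbb R^l$. The critical multipliers form the set

$$\mathcal M_0=\{\lambda\in\mathbb R^l\mid\Delta(\lambda)=0\},\qquad \Delta(\lambda)=\det H(\lambda).$$

The Jacobian of the Lagrange system is the bordered matrix

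$$K(x,\lambda)=\begin{pmatrix}H(\lambda)&(B[x])^{\mathrm T}\\ B[x]&0\end{pmatrix},$$

and the Newton equations for $(x^{k+1},\lambda^{k+1})$ rearrange to

$$H(\lambda^k)x^{k+1}=\big((\lambda^k-\lambda^{k+1})B\big)x^k,\qquad B[x^k,x^{k+1}]=\frac12B[x^k,x^k]. \tag{2.2}$$

They have a unique solution whenever $K(x^k,\lambda^k)$ is nonsingular. As in [6], when the inverses exist we set

$$\delta(\xi,\lambda)=\big(B[\xi](H(\lambda))^{-1}(B[\xi])^{\mathrm T}\big)^{-1}B[\xi,\xi]. \tag{2.3}$$

This vector does not change if $\xi$ is multiplied by a nonzero number.

Throughout the paper, $\bar\lambda\in\mathcal M_0$ and a unit vector $\bar\xi\in\ker H(\bar\lambda)$ are fixed. For each $l$-element set $I\subset\{1,\ldots,n\}$, replace the rows of $H(\bar\lambda)$ indexed by $I$ with the corresponding rows of $(B[\bar\xi])^{\mathrm T}B[\bar\xi]$. Let $R$ be the sum of the determinants of the resulting matrices. The assumptions of [6, Theorem 3.1] are

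$$R\ne0 \tag{2.4}$$

and

$$\operatorname{corank}H(\bar\lambda)=1,\qquad B[\bar\xi,\bar\xi]\neq0. \tag{2.5}$$

We will need only (2.4). The following example motivates the rescaling and explains the sign correction.

**Example 2.1** For any $\lambda^0$, equations (2.2) are satisfied by

$$x^k=2^{-k}\bar\xi,\qquad \lambda^k=\bar\lambda+2^{-k}(\lambda^0-\bar\lambda).$$

Here $2^kx^k$ and $2^k(\lambda^k-\bar\lambda)$ are constant. We will show that, under (2.4), nearby trajectories behave almost in the same way.

In particular, take $n=l=1$, $A=0$, $B_1=1$, $\bar\lambda=0$, $\bar\xi=1$. Then (2.4) and (2.5) hold, and $\delta(1,\lambda)=\Delta(\lambda)=\lambda$ for $\lambda\neq0$. If $\lambda^0<0$, the dual iterates approach $\lambda^*=0$ with $\lambda^k/|\lambda^k|=d=-1$, so that $\langle\Delta'(\lambda^*),d\rangle=-1$. Thus the positive lower bound on $\langle\Delta'(\lambda^*),d\rangle$ stated in [6, (3.62)] fails, and the sign of $\Delta(\lambda^0)$ must be taken into account.

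## 3 Attraction to critical multipliers

We first identify the meaning of (2.4).

**Lemma 3.1** *It holds that $\det K(\bar\xi,\bar\lambda)=(-1)^lR$. Hence, (2.4) is equivalent to nonsingularity of $K(\bar\xi,\bar\lambda)$.*

**Proof.** Put $H=H(\bar\lambda)$ and $G=B[\bar\xi]$. Since a determinant is linear in each row, $R$ is the coefficient of $t^l$ in $\det(H+tG^{\mathrm T}G)$. For $\tau\ne0$, the Schur complement formula gives

$$\det\begin{pmatrix}H&G^{\mathrm T}\\ G&-\tau E\end{pmatrix}=(-\tau)^l\det(H+\tau^{-1}G^{\mathrm T}G).$$

Compare the coefficients of $\tau^0$ on the two sides. ∎

At any point $(\xi,\lambda)$ where $K$ is nonsingular, define $(u,\delta)\in\mathbb R^n\times\mathbb R^l$ and the next point $(\xi^+,\lambda^+)$ by

$$K(\xi,\lambda)\begin{pmatrix}u\\ \delta\end{pmatrix}=\begin{pmatrix}H(\lambda)\xi\\0\end{pmatrix},\qquad \xi^+=\xi-u,\qquad \lambda^+=\lambda-\frac\delta2. \tag{3.1}$$

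The vectors $\xi$ and $\xi^+$ are not normalized.

**Lemma 3.2** *If $K(\xi,\lambda)$ is nonsingular, then the following assertions are valid:*

*(i) For any $t>0$, the Newton step from $(t\xi,\lambda)$ is uniquely defined and leads to $(t\xi^+/2,\lambda^+)$.*

*(ii) If $\lambda\notin\mathcal M_0$, then $\delta(\xi,\lambda)$ is well-defined by (2.3) and equals $\delta$.*

*(iii) If $K(\xi^+,\lambda^+)$ is also nonsingular, and $(u^+,\delta^+)$ is defined by (3.1) at $(\xi^+,\lambda^+)$, then*

$$K(\xi^+,\lambda^+)\begin{pmatrix}u^+\\ \delta^+-\delta/2\end{pmatrix}=\begin{pmatrix}(\delta B)u\\0\end{pmatrix}. \tag{3.2}$$

**Proof.** The linear system in (3.1) can be written as

$$H(\lambda)\xi^+=(\delta B)\xi,\qquad B[\xi,\xi^+]=B[\xi,\xi]. \tag{3.3}$$

Hence the points in (i) satisfy (2.2). The step is unique because $K(t\xi,\lambda)=DK(\xi,\lambda)D$ with $D=\operatorname{diag}(E,tE)$.

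In (ii), the matrix $B[\xi](H(\lambda))^{-1}(B[\xi])^{\mathrm T}$ is nonsingular, being the negative of the Schur complement of $H(\lambda)$ in $K(\xi,\lambda)$. Eliminating $\xi^+$ from (3.3) gives (2.3).

Finally, by the definition of $(u^+,\delta^+)$, the second block of the left-hand side of (3.2) is zero, and the first block is

$$H(\lambda^+)\xi^+-\frac12(\delta B)\xi^+=H(\lambda)\xi^+-(\delta B)\xi^+=(\delta B)(\xi-\xi^+)=(\delta B)u,$$

where the second equality is by (3.3). ∎

By (3.2), each step annihilates $u$ and halves $\delta$, up to an error of order $\|\delta\|\|u\|$. We now iterate (3.1), writing $(\xi^k,\lambda^k)$ for the iterates and $(u^k,\delta^k)$ for the corresponding solutions of the linear system.

**Proposition 3.1** *Assume (2.4). For any $\varepsilon\in(0,1)$ there exists $\rho_0\in(0,\varepsilon)$ such that, from any $(\xi^0,\lambda^0)\in\mathcal B(\bar\xi,\rho_0)\times\mathcal B(\bar\lambda,\rho_0)$, scheme (3.1) generates a well-defined sequence in $U=\mathcal B(\bar\xi,\varepsilon)\times\mathcal B(\bar\lambda,\varepsilon)$. This sequence converges to some $(\xi^*,\lambda^*)$ with $\xi^*\ne0$ and $H(\lambda^*)\xi^*=0$. Moreover, the vectors*

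$$v^k=2^k\delta^k,\qquad w^k=2^k(\lambda^k-\lambda^*)$$

*belong to $\mathcal B(\delta^0,\varepsilon\|\delta^0\|)$ for all $k$, and both sequences converge to the same limit $v^*$.*

**Proof.** Decreasing $\varepsilon$ only strengthens the claim, so by Lemma 3.1 we may assume that $K$ is nonsingular on the compact set $U$. By (3.2), there is then a constant $C\ge1$ such that

$$\|u^{j+1}\|\le C\|\delta^j\|\|u^j\|,\qquad \|v^{j+1}-v^j\|\le2C\|v^j\|\|u^j\| \tag{3.4}$$

whenever the iterates with indices $j$ and $j+1$ lie in $U$. Set $\sigma=\varepsilon/(8C)$. The solution $(u,\delta)$ in (3.1) is continuous on $U$ and vanishes at $(\bar\xi,\bar\lambda)$. Hence we can choose $\rho_0\in(0,\sigma]$ so that $\|u^0\|\le\sigma$ and $\|\delta^0\|\le\sigma$ for all starting points in question.

We show by induction that for all $j$

$$(\xi^j,\lambda^j)\in U,\qquad \|u^j\|\le2^{-j}\sigma,\qquad \|v^j-\delta^0\|\le\varepsilon\|\delta^0\|. \tag{3.5}$$

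This holds for $j=0$. Suppose it holds for all $j\le k$. For these $j$ we have $\|v^j\|\le2\|\delta^0\|\le2\sigma$, and so both steps satisfy

$$\|\xi^{j+1}-\xi^j\|\le2^{-j}\sigma,\qquad \|\lambda^{j+1}-\lambda^j\|\le2^{-j}\sigma. \tag{3.6}$$

Thus $\xi^{k+1}$ and $\lambda^{k+1}$ are within $\rho_0+2\sigma<\varepsilon$ of $\bar\xi$ and $\bar\lambda$, respectively, and the new iterate lies in $U$. Now (3.4) gives $\|u^{k+1}\|\le2C\sigma\|u^k\|\le2^{-k-1}\sigma$, and

$$\|v^{j+1}-v^j\|\le4C\sigma2^{-j}\|\delta^0\|=2^{-j-1}\varepsilon\|\delta^0\|,\qquad j=0,\ldots,k. \tag{3.7}$$

Since $v^0=\delta^0$, summing (3.7) completes the induction.

By (3.6) and (3.7), the sequence $\{(\xi^k,\lambda^k,v^k)\}$ has a limit $(\xi^*,\lambda^*,v^*)$, and $\|\xi^*\|\ge1-\varepsilon>0$. As $\delta^k\to0$, the first equality in (3.3) yields $H(\lambda^*)\xi^*=0$. Finally,

$$w^k=2^k\sum_{j=k}^\infty\frac{\delta^j}2=\sum_{i=0}^\infty2^{-i-1}v^{k+i}$$

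is a weighted average of $v^k,v^{k+1},\ldots$. It therefore lies in the same closed ball as these vectors and tends to $v^*$. ∎

We are ready for the main result.

**Theorem 3.1** *Let $\bar\lambda\in\mathcal M_0$ and a unit vector $\bar\xi\in\ker H(\bar\lambda)$ satisfy (2.4). For any $\rho>0$ and $0<\ell_0<\ell_1$ there exists $\rho_0\in(0,\rho)$ such that the following assertions are valid for every starting point $(x^0,\lambda^0)$ with $x^0\neq0$, $x^0/\|x^0\|\in\mathcal B(\bar\xi,\rho_0)$, and $\lambda^0\in\mathcal B(\bar\lambda,\rho_0)$:*

*(i) There is a unique sequence $\{(x^k,\lambda^k)\}$ satisfying (2.2). For all $k$ it holds that $x^k\ne0$, $x^k/\|x^k\|\in\mathcal B(\bar\xi,\rho)$, and $\lambda^k\in\mathcal B(\bar\lambda,\rho)$. The sequence converges to $(0,\lambda^*)$ for some $\lambda^*\in\mathcal M_0$, the directions $x^k/\|x^k\|$ converge to a unit vector in $\ker H(\lambda^*)$, and*

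$$\lim_{k\to\infty}\frac{\|x^{k+1}\|}{\|x^k\|}=\frac12.$$

*(ii) If $\lambda^0\notin\mathcal M_0$, then $\delta(x^0/\|x^0\|,\lambda^0)$ is well-defined, $\lambda^k\ne\lambda^*$ for all $k$, and for some $d\in\mathbb R^l$*

$$\lim_{k\to\infty}\frac{\|\lambda^{k+1}-\lambda^*\|}{\|\lambda^k-\lambda^*\|}=\frac12,\qquad \lim_{k\to\infty}\frac{\lambda^k-\lambda^*}{\|\lambda^k-\lambda^*\|}=d.$$

*(iii) If $\lambda^0\notin\mathcal M_0$ and*

$$\|\delta(x^0/\|x^0\|,\lambda^0)\|\le\ell_0|\Delta(\lambda^0)|, \tag{3.8}$$

*then $\lambda^k\notin\mathcal M_0$ and $\|\delta(x^k/\|x^k\|,\lambda^k)\|\le\ell_1|\Delta(\lambda^k)|$ for all $k$. Moreover, with $s=\operatorname{sign}\Delta(\lambda^0)$,*

$$s\,\langle\Delta'(\lambda^*),d\rangle\ge\frac1{\ell_1}. \tag{3.9}$$

*In particular, $d$ is transversal to $\mathcal M_0$ at $\lambda^*$.*

**Proof.** Let $L$ be both a bound for $\|\Delta'\|$ and a Lipschitz constant of $\Delta'$ on $\mathcal B(\bar\lambda,1)$. Choose $\varepsilon\in(0,1)$ so small that

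$$2\varepsilon\le\rho,\qquad \frac1{\ell_0}-4L\varepsilon\ge\frac{1+\varepsilon}{\ell_1}. \tag{3.10}$$

Take $\rho_0$ from Proposition 3.1, and apply that proposition with $\xi^0=x^0/\|x^0\|$.

(i) By Lemma 3.2(i), the Newton sequence is unique and equals $\{(2^{-k}\|x^0\|\xi^k,\lambda^k)\}$. All the claims follow from the convergence of $\{(\xi^k,\lambda^k)\}\subset U$ to $(\xi^*,\lambda^*)$, from $\xi^*\in\ker H(\lambda^*)\setminus\{0\}$, and from the estimates $\|\xi^k\|\ge1-\varepsilon$ and

$$\left\|\frac{\xi^k}{\|\xi^k\|}-\bar\xi\right\|\le\big|1-\|\xi^k\|\big|+\|\xi^k-\bar\xi\|\le2\varepsilon.$$

(ii) By Lemma 3.2(ii), $\delta(\xi^0,\lambda^0)$ is well-defined and equals $\delta^0$. If $\delta^0=0$, then $w^0=0$, that is, $\lambda^0=\lambda^*\in\mathcal M_0$, which is excluded. So the ball $\mathcal B(\delta^0,\varepsilon\|\delta^0\|)$ does not contain the origin, and $v^k$, $w^k$, $v^*$ are all nonzero. Since $\lambda^k-\lambda^*=2^{-k}w^k$ and $w^k\to v^*$, the claims hold with $d=v^*/\|v^*\|$.

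(iii) As $\Delta(\lambda^*)=0$, the mean-value theorem gives $2^k\Delta(\lambda^k)=\langle g^k,w^k\rangle$, where $g^k$ is the value of $\Delta'$ at a point of the segment $[\lambda^*,\lambda^k]\subset\mathcal B(\bar\lambda,\varepsilon)$. Therefore,

$$\big|2^k\Delta(\lambda^k)-\langle\Delta'(\bar\lambda),\delta^0\rangle\big|\le\|g^k\|\|w^k-\delta^0\|+\|g^k-\Delta'(\bar\lambda)\|\|\delta^0\|\le2L\varepsilon\|\delta^0\|.$$

Using this estimate for the indices $k$ and $0$, and then (3.8), (3.10), and (3.5), we obtain

$$s\,2^k\Delta(\lambda^k)\ge|\Delta(\lambda^0)|-4L\varepsilon\|\delta^0\|\ge\frac{1+\varepsilon}{\ell_1}\|\delta^0\|\ge\frac{\|v^k\|}{\ell_1}>0. \tag{3.11}$$

Hence $\lambda^k\notin\mathcal M_0$ and $\|\delta^k\|\le\ell_1|\Delta(\lambda^k)|$, where $\delta^k=\delta(x^k/\|x^k\|,\lambda^k)$ by Lemma 3.2(ii). Since $g^k\to\Delta'(\lambda^*)$, passing to the limit in (3.11) gives $s\langle\Delta'(\lambda^*),v^*\rangle\ge\|v^*\|/\ell_1$, which is (3.9). ∎

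Assertions (i)–(iii) together give [6, Theorem 3.1], with the sign corrected. In that statement the limit of the primal directions is named $\xi(\lambda^*)$. Here $\xi(\lambda)$ is the unit vector spanning $\ker H(\lambda)$ that depends continuously on $\lambda\in\mathcal M_0$ near $\bar\lambda$, with $\xi(\bar\lambda)=\bar\xi$; the corank of $H(\bar\lambda)$ is assumed to be 1. In this setting the limit in (i) is $\pm\xi(\lambda^*)$. For small $\rho$, both this limit and $\xi(\lambda^*)$ are at distance less than 1 from $\bar\xi$, so they coincide.

Assumption (2.5) was not used, and (3.8) was used only in (iii). This agrees with [6, Example 3.1], where (3.8) fails and an iterate lands on $\mathcal M_0$. Formula (2.3) breaks down at such an iterate, but the Newton step remains well-defined, and (i) and (ii) still apply.

Next, we explain why [1, 3] do not cover the theorem. The Jacobian of the Lagrange system at $(0,\bar\lambda)$ is $\operatorname{diag}(H(\bar\lambda),0)$. Consequently, 2-regularity in a direction with primal part $\xi$ requires that $B[\xi]$ map $\ker H(\bar\lambda)$ onto $\mathbb R^l$. Under (2.5), this is impossible for $l\ge2$.

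Finally, it is conjectured at the end of [6, Section 3] that, under (2.5), condition (2.4) is equivalent to $\operatorname{rank}B[\bar\xi]=l$. Lemma 3.1 leads to a counterexample.

**Example 3.1** Consider the problem

$$\text{minimize}\quad\frac12(x_2^2-x_3^2)\quad\text{subject to}\quad\frac12x_1^2=0,\ \ x_1(x_2+x_3)=0,$$

with $\bar\lambda=(0,0)$ and $\bar\xi=(1,0,0)$. Then $H(\bar\lambda)=\operatorname{diag}(0,1,-1)$, and $B[\bar\xi]$ has the rows $(1,0,0)$ and $(0,1,1)$. Thus (2.5) holds and $\operatorname{rank}B[\bar\xi]=2$. However, $K(\bar\xi,\bar\lambda)$ annihilates the vector $(0,1,-1,0,-1)$, and so $R=0$.

## References

[1] A.O. Griewank. Starlike domains of convergence for Newton's method at singularities. Numer. Math. 35 (1980), 95–111.

[2] A.F. Izmailov. On the analytical and numerical stability of critical Lagrange multipliers. Comput. Math. Math. Phys. 45 (2005), 930–946.

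[3] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. 167 (2018), 355–379.

[4] A.F. Izmailov and M.V. Solodov. On attraction of Newton-type iterates to multipliers violating second-order sufficiency conditions. Math. Program. 117 (2009), 271–304.

[5] A.F. Izmailov and M.V. Solodov. Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it. TOP 23 (2015), 1–26.

[6] A.F. Izmailov and E.I. Uskov. Attraction of Newton method to critical Lagrange multipliers: fully quadratic case. Preprint, December 28, 2012. Journal version: Math. Program. 152 (2015), 33–73.

[7] G. Peters and J.H. Wilkinson. Inverse iteration, ill-conditioned equations and Newton's method. SIAM Rev. 21 (1979), 339–360.

[8] G.W. Reddien. On Newton's method for singular problems. SIAM J. Numer. Anal. 15 (1978), 993–996.

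[9] E.I. Uskov. On the attraction of Newton's method to critical Lagrange multipliers. Zh. Vychisl. Mat. Mat. Fiz. 53 (2013), 1272–1286.
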